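# Approximability of Maximum Lifetime Query Processing with Operator Replication in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network that evaluates a query in every round can save energy by computing an operator at several nodes instead of transmitting its value. We determine how well the maximum lifetime can be approximated when such replication is allowed. The query is an arbitrary expression DAG with $N$ vertices, each with a set of candidate hosts. The network has $n$ nodes and bidirectional links, and the placement may change between rounds.

Suppose that the initial energies of the sensors are within a constant factor of each other, and that so are their per-packet transmit and receive costs. We give a randomized polynomial-time algorithm with approximation ratio $\mathrm{polylog}(nN)\cdot\exp\big((2+o(1))\sqrt{\ln n\,\ln\ln N}\big)$. The constant 2 cannot be replaced by one below $\sqrt2$, even for identical sensors on a line, unless NP has randomized quasi-polynomial-time algorithms. Under these assumptions, the best ratio in terms of $M=n+N$ is $\exp\big(\Theta(\sqrt{\log M\log\log M})\big)$.

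The problem is much easier when each query vertex is either pinned to one node or free to go anywhere. We then obtain the ratio $O(\log k)$, where $k$ nodes have pinned vertices. If in addition the network is a tree, we find one placement and routing that minimizes the traffic on all links simultaneously.

*Key words:* Wireless sensor networks, in-network query processing, lifetime maximization, operator replication, hardness of approximation

## 1. Introduction

Monitoring applications ask a wireless sensor network (WSN) to evaluate the same query over fresh measurements for as long as its batteries last. Communication dominates the energy budget, so the lifetime depends on where the operators of the query are computed and how their operands are routed.

Kalpakis and Tang [15] model a query by an expression directed acyclic graph (DAG) whose vertices have sizes and candidate hosts. Their definition of a placement allows a vertex to have several hosts. Their algorithms use one host per vertex, and they leave replication to future work.

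Replication can extend the lifetime by an unbounded factor. Suppose that two sensors each record a waveform of $L$ packets and compare it with a predicted waveform of the same size, computed from a one-packet measurement. Each comparison yields one packet. If the prediction has a single host, some value of size $L$ must be transmitted. If both sensors compute it, only one-packet values are transmitted.

In this paper, we consider the problem with arbitrary DAGs, arbitrary candidate sets and replication, and we optimize placement and routing together. We call it the *Maximum Lifetime Replicated Evaluation* (MLRE) problem. The best approximation ratio turns out to be larger than every power of the logarithm and smaller than every power of the instance size.

The reason is that every replica needs all of its operands. Choosing hosts at one distance scale is a set cover problem, and each unnecessary host creates another such problem at the next scale. The losses multiply as long as the scales are far enough apart. Our algorithm and our hardness proof balance the number of scales against their separation in the same way.

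Two parameters of the network appear in the results. The parameter $\rho$ bounds the ratio between per-packet costs at any one sensor, and $\beta$ bounds the ratio between the capacities of different sensors. Both are constant for equal batteries in the first order radio model with bounded range. For bidirectional networks, our contributions are as follows:

- a randomized polynomial-time algorithm for MLRE with ratio $O(\rho\log n\log^4N)\cdot\exp\big((2+o(1))\sqrt{\ln(4n\beta)\ln\ln N}\big)$ (Theorem 4).
- hardness of approximation within $\exp\big((\sqrt2-\delta)\sqrt{\ln n\ln\ln N}\big)$ for every $\delta>0$, even when $\rho=\beta=1$, unless NP has randomized quasi-polynomial-time algorithms (Theorem 5).
- for queries whose vertices are all free or pinned, a plan that is optimal on every link of a tree network (Theorem 2), and a randomized $O(\rho\log k)$-approximation on every network (Theorem 4).
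- an extension to links and queries that change between rounds, with the guarantee stated as extra energy (Theorem 6).

The ratios refer to the fractional lifetime. Rounding to whole rounds loses fewer than $n$ rounds.

Section 2 discusses related work and section 3 gives the model. In section 4 we minimize the cost of a single evaluation. In section 5 we maximize the lifetime and prove the hardness result. Section 6 concludes.

## 2. Related work

Kalpakis and Tang [15] choose one placement greedily and then compute a maximum lifetime routing for it. They evaluate the combination experimentally. We compare against the best schedule over all placements, replicated or not. We obtain integral schedules as they do, by rounding down a basic solution of a linear program.

Shah et al. [21] maximize the rate of in-network computation by time-sharing among embeddings when the query is a tree. They also treat energy constraints.

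Vyavahare et al. [22] is the closest work to ours. They consider general DAGs with pinned inputs and output, free operators, link capacities and replication. They solve the problem on two-node networks and prove it MAX SNP-hard on three-node networks. Their approximation algorithms compare only against schedules without replication, and for general DAGs the ratio is $O(\log n)$ times the maximum fan-out. Our results extend their exact algorithm to all tree networks. They also give the ratio $O(\log k)$ against all schedules, regardless of fan-out.

Hwang and El Gamal [14] and Liu et al. [18] use minimum cuts to find optimal replications in circuit partitioning. The two-sided problem in section 4.2 is essentially the replication cut of [18]. Papp et al. [19] study replication in graph partitioning and DAG scheduling.

Solving a location problem one cut at a time goes back to Picard and Ratliff [20] and Kolen [17]. Chakinala et al. [2] solve a push–pull dissemination problem on trees and then apply a tree embedding. Section 4.2 follows this approach. Its new step is that replication cuts for an arbitrary DAG can be chosen consistently on all links.

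Metric labeling [16] and group Steiner tree [10] are related placement problems with polylogarithmic approximations. Halperin and Krauthgamer [13] prove hardness for the latter by a recursion in which the losses at different scales add. In our recursion, replication makes them multiply. Our relaxation uses the Lovász extension, as Chekuri and Ene [3] do for submodular cost allocation. Trading the height of a tree against a loss at each level appears in Chekuri et al. [4].

## 3. Preliminaries

### 3.1. Common definitions and notations

We write $\mathbf 1_S$ for the indicator vector of $S$, and $\{x\ge\theta\}$ for the level set $\{v:x(v)\ge\theta\}$ of a vector $x$. The $N$th harmonic number is $H_N$. A set function $f$ is *submodular* if $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$. If it is also nonnegative, then $f(A\cup B)\le f(A)+f(B)$.

We use the following known results.

**Fact 1** [7]. Given a metric $d$ on $n$ points, one can sample in polynomial time an ultrametric $\tilde d\ge d$ with $\mathbb E\,\tilde d(i,j)\le O(\log n)\,d(i,j)$ for all $i,j$.

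**Fact 2** [6, 12]. Given a finite metric $d$ and a set $\Omega$ of $k\ge2$ of its points, one can sample in polynomial time an edge-weighted tree with vertex set $\Omega$ and a map $\psi$ from all points to $\Omega$ that fixes $\Omega$ pointwise. The tree metric $d'$ satisfies $d'\ge d$ on $\Omega$, and $\mathbb E\,d'(\psi(i),\psi(j))\le O(\log k)\,d(i,j)$ for all $i,j$.

**Fact 3** [5]. For weighted set cover on at most $N$ elements, the greedy cover costs at most $H_N$ times any fractional cover.

**Fact 4** [11]. Consider the sets that satisfy given constraints of the forms $v\in S$, $v\notin S$, and $u\in S\Rightarrow v\in S$. If there are any, a submodular function has a unique least minimizer among them, which can be found in polynomial time.

### 3.2. A model for wireless sensor networks

The network is a connected graph with $n$ nodes, and each link can be used in both directions. The base station $b$ has unlimited energy. Every other node $i$ is a sensor with energy $\epsilon_i>0$. Sending a packet over the link $ij$ costs $\tau_{ij}>0$ at $i$ and $r_j>0$ at $j$. As in [15], each transmission has one receiver and computation is free.

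For a sensor $i$, let $c_i$ be the smallest of $r_i$ and the costs $\tau_{ij}$. Let $\rho$ be the least number such that, at every sensor $i$, all these costs lie in $[c_i,\rho c_i]$. The *capacity* of $i$ is $\kappa_i=\epsilon_i/c_i$, and $\beta=\max_i\kappa_i/\min_i\kappa_i$.

### 3.3. A model for complex queries and their replicated evaluation

A query is a DAG on a set $V$ of $N$ vertices, with exactly one vertex that has no parent, its root. The children of a vertex are its operands, and all of them are required. Each vertex $v$ has a positive integer $size(v)$ and an explicitly listed nonempty set $cands(v)$ of network nodes. It is *pinned* if it has one candidate, *free* if all nodes are candidates, and *restricted* otherwise. The root is pinned at $b$. Variables are pinned at their sources, and at least one source is a sensor.

A *placement* assigns a nonempty set $host(v)\subseteq cands(v)$ to every $v$. A node *needs* $v$ if it hosts a parent of $v$. A *plan* consists of a placement and, for each $v$, a set $A_v$ of directed links through which every node that needs $v$ is reachable from $host(v)$. Executing the plan sends $size(v)$ packets over each link of $A_v$. Thus, as in [22], a node that has a value may reuse it and forward copies of it.

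Let $a_P(i)$ be the fraction of $\epsilon_i$ consumed by one execution of plan $P$. A *schedule* uses each plan $P$ for $T_P$ rounds. The MLRE problem is

$$
T^*=\max\Big\{\sum_P T_P\;:\;\sum_P T_P\,a_P(i)\le1\text{ for each sensor }i,\quad T_P\ge0\Big\}.\tag{1}
$$

For a placement and a set $W$ of nodes, let $S_W$ be the set of query vertices with a host in $W$. For $S\subseteq V$, define the *import size*

$$
f(S)=\sum\{size(v): v\notin S\text{ and $v$ has a parent in }S\}.
$$

Every plan sends at least $f(S_W)$ packets into $W$.

**Lemma 1.** *The function $f$ is nonnegative and submodular. For every vector $x\ge0$,*

$$
\hat f(x):=\int_0^\infty f(\{x\ge\theta\})\,d\theta=\sum_{v\ne\text{root}} size(v)\max_{u\text{ parent of }v}\big(x(u)-x(v)\big)_+ .
$$

*Proof.* The total size of $S$ together with its operands is a weighted coverage function of $S$, and is therefore submodular. Subtracting the total size of $S$ gives $f(S)$. A vertex $v$ contributes to the integrand exactly when $x(v)<\theta\le x(u)$ for some parent $u$. ■

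## 4. The Minimum Cost Replicated Placement (MCRP) problem

In the MCRP problem each link has a length $d_{ij}=d_{ji}>0$. We seek a plan that minimizes

$$
cost(P)=\sum_v size(v)\sum_{ij\in A_v}d_{ij}.
$$

Let OPT be the minimum. Let $d$ be the shortest path metric, scaled so that distances between distinct nodes lie in $[1,\Delta]$.

Our algorithm works with a hierarchy of clusters. Put

$$
\alpha=4\lceil H_N\rceil\lceil\log_2 4N\rceil=O(\log^2N),
$$

and let $h$ be the least positive integer with $\alpha^{h(h+1)/2}\ge\Delta$. Define the scales

$$
\Lambda_j=\alpha^{(h-j)(h-j+1)/2}\qquad(0\le j\le h).
$$

Then $\Lambda_0\ge\Delta$, $\Lambda_h=1$, and

$$
\alpha^j\Lambda_{j-1}=\alpha^{h+1}\Lambda_j.\tag{2}
$$

Sample $\tilde d$ by Fact 1. The only cluster of depth 0 is the whole network. For $1\le j\le h$, the clusters of depth $j$ are the classes of the equivalence relation $\tilde d(i,i')<\Lambda_j$. The clusters form a tree whose leaves, at depth $h$, are the single nodes. A cluster of depth $j$ has diameter at most $\Lambda_j$ under $d$. We write $j(t)$ for the depth of cluster $t$, and regard clusters of different depths as distinct.

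We use the following program, with one vector $x_t\in\mathbb R_{\ge0}^V$ per cluster:

$$
\begin{aligned}
\min\ &\sum_{t:\,j(t)\ge1}\Lambda_{j(t)}\,\hat f(x_t)&&\text{such that}\\
&x_t=\mathbf 1_V&&\text{for the cluster of depth }0,\\
&x_t\le\sum_{t'\text{ child of }t}x_{t'}&&\text{for each nonleaf cluster }t,\\
&x_t(v)=0&&\text{for each leaf }t=\{i\}\text{ with }i\notin cands(v).
\end{aligned}\tag{3}
$$

By Lemma 1, this can be written as a linear program of polynomial size.

A *partial placement* in a cluster $t$ assigns to each node $i\in t$ a set of query vertices for which $i$ is a candidate. Its *domain* is $S_t$. Its *charge* is $\sum_{t'}\ell_{t'}f(S_{t'})$, summed over $t$ and its descendants. Here $\ell_{t'}=\Lambda_{j(t')-1}$, except that $\ell_{t'}=0$ at depth 0.

Algorithm 1 builds a weighted list of partial placements for each cluster. Its subroutines are given in section 4.1.

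**Algorithm 1.** The COVERMCRP algorithm.

1. Sample the clusters and solve (3).
2. Process the clusters $t$ from the leaves upward. Let $\theta_1<\dots<\theta_s$ be the distinct positive entries of $x_t$, and let $\theta_0=0$. For each $l=1,\dots,s$, add the following partial placement to the list of $t$, with weight $\theta_l-\theta_{l-1}$.
   - If $t$ is a leaf, place $\{x_t\ge\theta_l\}$ at its node.
   - Otherwise, apply Lemma 5 to the domains, weights and charges in the lists of all children of $t$. Take the node-by-node union of the partial placements indexed by $J(\theta_l)$. Trim it by Lemma 4 with $S=\{x_t\ge\theta_l\}$.
3. Take the single placement in the list at depth 0, and route its values by Lemma 2.

### 4.1. Approximation ratio of COVERMCRP

First, we relate charges to the costs of plans.

**Lemma 2.** *Every placement extends, in polynomial time, to a plan whose cost is at most the charge of the placement.*

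*Proof.* Fix $v$. Say that a cluster *imports* $v$ if it contains a node that needs $v$ but no host of $v$. These are the clusters $t$ for which $v$ contributes to $f(S_t)$. The cluster of depth 0 does not import $v$.

Choose a representative node in each cluster. If $t$ imports $v$, then its parent either imports $v$ or contains a host of $v$. Send $v$ to the representative of $t$ along a shortest path, starting from the parent's representative in the first case and from such a host in the second. The path has length at most $\ell_t$.

By induction on depth, all these representatives are reachable from $host(v)$. A node that needs $v$ and does not host it is an importing leaf, so it is reached. ■

**Lemma 3.** *The expected optimal value of (3) is $O(\log n)\cdot\mathrm{OPT}$.*

*Proof.* Take an optimal plan and set $x_t=\mathbf 1_{S_t}$. This is feasible, and $\hat f(x_t)=f(S_t)$ is at most the number of packets that enter $t$.

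A packet sent from $i$ to $i'$ enters one cluster of depth $j$ if $\Lambda_j\le\tilde d(i,i')$, and none otherwise. Consecutive scales differ by a factor of at least 2, so these $\Lambda_j$ sum to at most $2\tilde d(i,i')$. Sum over all packets and apply Fact 1. ■

Second, we deal with the fact that $f$ is not monotone. A union of partial placements may host unwanted vertices, whose operands would then have to be imported. Deleting all unwanted vertices may increase the imports of smaller clusters. The next lemma avoids both losses.

**Lemma 4.** *Suppose that a partial placement in $t$ has domain $U\supseteq S$. In polynomial time, one can delete replicas so that the new domain $X$ contains $S$, $f(X)\le f(S)$, and $f(S_{t'})$ does not increase for any descendant $t'$ of $t$.*

*Proof.* Let $X$ minimize $f$ subject to $S\subseteq X\subseteq U$, and delete all replicas of vertices outside $X$. Clearly $f(X)\le f(S)$. For a descendant $t'$ we have $S\subseteq S_{t'}\cup X\subseteq U$. Hence

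$$
f(S_{t'}\cap X)\le f(S_{t'})+f(X)-f(S_{t'}\cup X)\le f(S_{t'}).\qquad■
$$

Third, we cover all level sets of a fractional cover at once.

**Lemma 5.** *Let sets $B_a\subseteq V$ have weights $\lambda_a>0$ and costs $C_a\ge0$, and let $y=\sum_a\lambda_a\mathbf 1_{B_a}$. In polynomial time, one can find index sets $J(\theta)$, $\theta>0$, that shrink as $\theta$ grows, such that the sets indexed by $J(\theta)$ cover $\{y\ge\theta\}$ and*

$$
\int_0^\infty\sum_{a\in J(\theta)}C_a\,d\theta\le\alpha\sum_a\lambda_aC_a .
$$

*Proof.* Discard empty sets, and put $\mu_a=\min_{v\in B_a}y(v)$. For each integer $i$, let

$$
V_i=\{v:2^i\le y(v)<2^{i+1}\},\qquad I_i=\{a:2^{i-1}/N<\mu_a<2^{i+1}\}.
$$

At most $N$ of the sets $V_i$ are nonempty.

A set with $\mu_a\le2^{i-1}/N$ contains a vertex $v$ with $y(v)\le2^{i-1}/N$. The sets containing $v$ have total weight $y(v)$, and there are at most $N$ such vertices. So the sets with $\mu_a\le2^{i-1}/N$ have total weight at most $2^{i-1}$.

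Every set that meets $V_i$ has $\mu_a<2^{i+1}$. It follows that the numbers $2^{1-i}\lambda_a$, $a\in I_i$, form a fractional cover of $V_i$. By Fact 3, we find a cover $J_i$ of $V_i$ that costs at most $H_N2^{1-i}\sum_{a\in I_i}\lambda_aC_a$.

Let $J(\theta)$ be the union of the $J_i$ with $2^{i+1}>\theta$. It covers $\{y\ge\theta\}$, and the integral is at most

$$
\sum_i2^{i+1}\sum_{a\in J_i}C_a\le4H_N\sum_i\sum_{a\in I_i}\lambda_aC_a .
$$

Finally, $a\in I_i$ means $\mu_a/2<2^i<2N\mu_a$, which holds for at most $\lceil\log_24N\rceil$ integers $i$. ■

**Theorem 1.** COVERMCRP *runs in polynomial time and returns a plan of expected cost at most*

$$
O(\alpha^2\log n)\cdot\exp\big(\sqrt{2\ln\Delta\,\ln\alpha}\big)\cdot\mathrm{OPT}.
$$

*Proof.* Let $R_t$ be the weighted sum of the charges in the list of $t$. We show by induction that the weighted sum of the indicator vectors of its domains is at least $x_t$, and that

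$$
R_t\le\ell_t\hat f(x_t)+\alpha\sum_{t'\text{ child of }t}R_{t'}.\tag{4}
$$

At a leaf, the level sets respect the candidate sets by (3), and both claims hold with equality.

At a nonleaf cluster, the vector $y$ of Lemma 5 satisfies $y\ge\sum_{t'}x_{t'}\ge x_t$. So the $l$th union contains $\{x_t\ge\theta_l\}$ in its domain, and still does after trimming. This proves the first claim. By subadditivity of $f$ and Lemma 4, its charge after trimming is at most

$$
\ell_tf(\{x_t\ge\theta_l\})+\sum_{a\in J(\theta_l)}C_a .
$$

Multiply by $\theta_l-\theta_{l-1}$ and sum over $l$. The first terms give $\ell_t\hat f(x_t)$. Since $J(\theta)$ shrinks as $\theta$ grows, the second terms give at most the integral in Lemma 5. This proves (4).

The list at depth 0 has one member, of weight 1 and domain $V$, so that member is a placement. By (4) and (2), its charge is at most

$$
\sum_{t:\,j(t)\ge1}\alpha^{j(t)}\Lambda_{j(t)-1}\hat f(x_t)=\alpha^{h+1}\sum_{t:\,j(t)\ge1}\Lambda_{j(t)}\hat f(x_t).
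$$

The choice of $h$ gives $h-1\le\sqrt{2\ln\Delta/\ln\alpha}$. The bound now follows from Lemmas 2 and 3.

There are at most $hn+1$ clusters, and each list has at most $N$ members. All weights are differences of entries of the solution of (3). Hence the running time is polynomial. ■

### 4.2. Queries without restricted vertices

We now assume that every vertex is free or pinned, and begin with a network that is a tree. Deleting a link leaves two components, which we call its *sides*.

For a side $W$, a placement determines a vector $\phi\in\{-1,0,1\}^V$. Its entry for $v$ is $1$ if all hosts of $v$ are in $W$, is $-1$ if none is, and is $0$ otherwise. The number of packets crossing the link, in both directions together, is at least

$$
F(\phi)=f(\{\phi\ge0\})+f(\{\phi\le0\}).
$$

Moreover, $\phi$ belongs to the set $\mathcal L_W$ of vectors that equal $1$ on the vertices pinned in $W$ and $-1$ on the other pinned vertices.

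We have $F(-\phi)=F(\phi)$. Writing $\wedge$ and $\vee$ for entrywise minimum and maximum, Lemma 1 gives

$$
F(\phi\wedge\phi')+F(\phi\vee\phi')\le F(\phi)+F(\phi').\tag{5}
$$

For a side $W$ with $b\notin W$, let $\phi_W$ be the least minimizer of $F$ over $\mathcal L_W$. We compute it by Fact 4, encoding $\phi$ by the nested sets $\{\phi\ge1\}\subseteq\{\phi\ge0\}$ in two copies of $V$. For the opposite side $\overline W$, put $\phi_{\overline W}=-\phi_W$. This vector minimizes $F$ over $\mathcal L_{\overline W}$.

**Lemma 6.** *If $W$ and $W'$ are disjoint sides, then $\phi_W+\phi_{W'}\le0$.*

*Proof.* By symmetry, assume $b\notin W$. Let $\phi'=-\phi_{W'}$, which minimizes $F$ over $\mathcal L_{\overline{W'}}$. Since $W\subseteq\overline{W'}$, we have $\phi_W\wedge\phi'\in\mathcal L_W$ and $\phi_W\vee\phi'\in\mathcal L_{\overline{W'}}$. By (5), $F(\phi_W\wedge\phi')\le F(\phi_W)$. As $\phi_W$ is the least minimizer, $\phi_W\le\phi'$. ■

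**Theorem 2.** *Suppose that the network is a tree and every query vertex is free or pinned. In polynomial time, one can find a plan that minimizes the number of packets crossing each link, simultaneously for all links.*

*Proof.* Let $host(v)$ be the intersection of all sides $W$ with $\phi_W(v)=1$, or the whole tree if there is no such side. We claim that $host(v)$ meets a side $W$ if and only if $\phi_W(v)\ge0$.

If $\phi_W(v)=-1$, then $host(v)\subseteq\overline W$. Suppose that $\phi_W(v)\ge0$. By Lemma 6, the side $W$ and the sides that define $host(v)$ intersect pairwise. Pairwise intersecting subtrees of a tree have a common node, which proves the claim.

One side of each link has $\phi_W(v)\ge0$, so $host(v)$ is a nonempty subtree. If $v$ is pinned at $i$, then $host(v)$ is the intersection of all sides containing $i$, which is $\{i\}$. We therefore have a placement.

Route $v$ to each node that needs it from the nearest host. Since $host(v)$ is a subtree, $v$ enters a side exactly when that side needs $v$ and contains no host of $v$. By the claim, the link with side $W$ carries $F(\phi_W)$ packets. This is the lower bound for every plan. ■

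**Theorem 3.** *Suppose that every query vertex is free or pinned, and that $k$ nodes have pinned vertices. On any network, one can sample in polynomial time a plan of expected cost $O(\log k)\cdot\mathrm{OPT}$.*

*Proof.* Apply Fact 2 to the set $\Omega$ of these $k$ nodes. Map the hosts of an optimal plan by $\psi$, and replace each transmission from $i$ to $j$ by the tree path from $\psi(i)$ to $\psi(j)$. Pinned vertices stay in place. This gives a plan on the tree of expected cost $O(\log k)\cdot\mathrm{OPT}$.

The plan of Theorem 2 on that tree costs no more. Replacing its tree links by shortest paths of the network does not increase its cost, because $d\le d'$ on $\Omega$. ■

## 5. The Maximum Lifetime Replicated Evaluation (MLRE) problem

We use the multiplicative weights method for packing problems [9], with MCRP as the subroutine. We keep the prices bounded away from zero in order to control $\Delta$.

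Given positive sensor weights $\omega_i$ with sum $\Phi$, define

$$
p_i=\frac{\omega_i}{\Phi}+\frac1n,\qquad d_{ij}=\frac{p_i}{\kappa_i}+\frac{p_j}{\kappa_j},\qquad price(P)=\sum_ip_i\,a_P(i),\tag{6}
$$

where terms for the base station are zero. By the definitions of $\kappa_i$ and $\rho$,

$$
cost(P)\le price(P)\le\rho\cdot cost(P).\tag{7}
$$

Each link has length at least $1/(n\max_i\kappa_i)$. Since $\sum_ip_i\le2$, each simple path has length at most $4/\min_i\kappa_i$. We may therefore take $\Delta=4n\beta$.

**Algorithm 2.** The PACKMLRE algorithm.

1. Set $\omega_i=1$ and $L_i=0$ for each sensor. All $T_P$ are initially zero.
2. While $\max_iL_i<2\log_2n$:
   - find a plan $P$ for MCRP under the lengths (6);
   - put $\sigma=1/\max_ia_P(i)$ and add $\sigma$ to $T_P$;
   - for each sensor $i$, add $\sigma a_P(i)$ to $L_i$ and multiply $\omega_i$ by $1+\sigma a_P(i)$.
3. Return a basic optimal solution of (1) restricted to the plans found.

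**Lemma 7.** *If each call to MCRP is $\Gamma$-approximate, then* PACKMLRE *makes $O(n\log n)$ calls and returns a schedule with fewer than $n$ plans and lifetime at least $T^*/(6\rho\Gamma)$.*

*Proof.* Each iteration increases some $L_i$ by 1, which bounds the number of calls.

Averaging over an optimal schedule shows that some plan has price at most $2/T^*$. By (7), the chosen plan has price at most $2\rho\Gamma/T^*$. So an iteration multiplies $\Phi$ by at most $1+2\rho\Gamma\sigma/T^*$.

At the end of step 2, let $Y=\sum_PT_P$ and $L=\max_iL_i$. Since $2^z\le1+z$ on $[0,1]$,

$$
2^L\le\Phi\le n\exp(2\rho\Gamma Y/T^*).
$$

As $L\ge2\log_2n$, we obtain $Y/L\ge T^*\ln2/(4\rho\Gamma)\ge T^*/(6\rho\Gamma)$. The numbers $T_P/L$ are feasible for (1), so step 3 achieves at least $Y/L$. A basic solution uses at most $n-1$ plans. ■

**Theorem 4.** *There are randomized polynomial-time algorithms for MLRE that, with high probability, achieve the following ratios.*

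*(i) For arbitrary queries, with $\alpha=O(\log^2N)$,*

$$
O(\rho\,\alpha^2\log n)\cdot\exp\big(\sqrt{2\ln(4n\beta)\ln\alpha}\big).
$$

*(ii) For queries whose vertices are all free or pinned, $O(\rho\log k)$, where $k$ nodes have pinned vertices.*

*In both cases, rounding the schedule down to whole rounds loses fewer than $n$ rounds.*

*Proof.* In each call, keep the cheapest of $O(\log n)$ independent outputs of Theorem 1 or Theorem 3. By Markov's inequality and a union bound, with high probability every call is within twice the bound on its expectation. Apply Lemma 7. Rounding loses less than one round per plan. ■

Since $\ln\alpha=(2+o(1))\ln\ln N$ as $N\to\infty$, part (i) gives the ratio stated in section 1.

NOTE: In the link-capacity model of [22], we keep one weight per link and take the length of a link to be its price divided by its capacity. Cost and price then coincide, and the same proof gives the ratio $O(\log k)$ for the maximum computation rate. On a tree network, the plan of Theorem 2 attains that rate exactly. It also attains the maximum lifetime when $\rho=1$.

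### 5.1. Complexity of the MLRE problem

We reduce from the gap problem that Feige et al. use to prove the hardness of the domatic number.

**Fact 5** [8]. There are a constant $c>0$ and a reduction with the following properties. Given a SAT formula of length $\nu$, it runs in time $\nu^{O(\log\log\nu)}$ and outputs an integer $q$ and sets $X_1,\dots,X_D\subseteq[m]$, where $m\ge\max(D,\nu)$.

- If the formula is satisfiable, the sets can be partitioned into $q$ covers of $[m]$.
- Otherwise, every cover has at least $(c\ln m)D/q$ sets.

Put $K=D/q$ and $\gamma=\lfloor c\ln m\rfloor$. We may assume $q\le D$, $D\ge2$ and $\gamma\ge2$. Fix a positive integer $h$, and define

$$
g_1=1,\qquad g_{j+1}=m\gamma^{h-j}g_j\quad(1\le j<h).
$$

**The network.** We first build a path with unequal energies and unit transmit and receive costs. It has a *site* for every word $z\in[D]^h$, in lexicographic order. Between consecutive sites is a *relay*, whose *rank* is the first position at which their words differ. The base station is attached to the first site. For an arbitrary $E>0$, a relay of rank $j$ has energy $g_jE$ and a site has energy $g_hE$.

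A *block of depth $j$* is the subpath from the first to the last site with a given prefix of length $j$. The relays inside it have rank greater than $j$. The relays adjacent to it from outside have rank at most $j$.

**The query.** The query has $N=hm+3$ vertices.

- A variable $\xi$ of size 1 is pinned at a relay of rank 1.
- An operator $w$ of size $mq^hg_h$ has the operand $\xi$. Its candidates are all the relays.
- For $1\le j\le h$, *layer $j$* has an operator $u_{j,e}$ of size $q^{j-1}g_j$ for each $e\in[m]$. Its candidates are the sites $z$ with $e\in X_{z_j}$. Its operands are all vertices of layer $j+1$ if $j<h$, and $w$ if $j=h$.
- The root has size 1 and is pinned at $b$. Its operands are all vertices of layer 1.

**Lemma 8.** *If the formula is satisfiable, then $T^*\ge E/(8m)$.*

*Proof.* Choose $I_1,\dots,I_h\subseteq[D]$ independently and uniformly from the index sets of the $q$ covers. Call a block of depth $j$ *active* if its prefix lies in $I_1\times\dots\times I_j$. This has probability $q^{-j}$.

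For each $j$, each active block $Z$ of depth $j-1$, and each element $e$, choose $i\in I_j$ with $e\in X_i$. Place $u_{j,e}$ at the first site of the $i$th subblock of $Z$, and send its value to the first site of $Z$. Forward the values of layer 1 to $b$. For each active site, place $w$ at an adjacent relay of rank $h$ and send it to the site. Send $\xi$ to all sensors.

This is a plan. Indeed, every host of a layer $j$ vertex is the first site of an active block of depth $j$, and that site obtains all operands of layer $j$.

Give each link the rank of its relay, and give the link at $b$ rank 1. Layer $i$ uses only links of rank at least $i$. Its expected traffic on such a link is at most $q^{-(i-1)}\cdot m\cdot q^{i-1}g_i=mg_i$. The operator $w$ uses only links of rank $h$, with expected traffic at most $mg_h$. So the expected traffic on a link of rank $j$ is at most

$$
m(g_1+\dots+g_j)+mg_j+1\le4mg_j .
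$$

Each sensor has at most two links, and therefore spends at most a fraction $8m/E$ of its energy in expectation. Use each plan for a number of rounds equal to $E/(8m)$ times its probability. ■

**Lemma 9.** *If the formula is unsatisfiable, then $T^*\le(h+1)E/(m\gamma^h)$.*

*Proof.* Price a unit of energy at $1/(D^jg_j)$ on relays of rank $j$, and at $1/(D^hg_h)$ on sites. There are fewer than $D^j$ relays of rank $j$, and there are $D^h$ sites. So the energy of all sensors has total price at most $(h+1)E$. It suffices to show that every plan spends energy of price at least $m\gamma^h$.

Fix a plan. For a block $Z$, let $C(Z)$ be the price, at both ends, of all transmissions whose receiver is in $Z$. Call a block of depth $j\ge1$ *busy* if it hosts a vertex of layer $j$. The block of depth 0 is also called busy. We prove by downward induction that every busy block $Z$ of depth $j$ satisfies

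$$
C(Z)\ge m\gamma^{h-j}K^{-j}.\tag{8}
$$

If $j=h$, then $Z$ is a site that needs $w$ and cannot host it. Receiving $w$ has price $mq^hg_h/(D^hg_h)=mK^{-h}$. For $j<h$ there are two cases.

*Case 1: some vertex of layer $j+1$ has no host in $Z$.* Then $j\ge1$, because the block of depth 0 contains all sites. Since $Z$ is busy, it needs this vertex. The value must be transmitted into $Z$ by an adjacent relay, which has rank at most $j$. The price of that transmission is at least

$$
\frac{q^jg_{j+1}}{D^jg_j}=m\gamma^{h-j}K^{-j}.
$$

*Case 2: every vertex of layer $j+1$ has a host in $Z$.* The letters in position $j+1$ of these hosts index a cover of $[m]$. So $Z$ has at least $\gamma K$ busy subblocks of depth $j+1$. They are disjoint, and by induction

$$
C(Z)\ge\gamma K\cdot m\gamma^{h-j-1}K^{-j-1}=m\gamma^{h-j}K^{-j}.
$$

Taking $j=0$ in (8) completes the proof. ■

Next, we make the sensors identical. Put the nodes of the path at consecutive integer points of a line. Replace each sensor of energy $gE$ by $g$ sensors of energy $E$ at the same point, and link all pairs of nodes at distance at most 1. Every copy of a candidate is a candidate. The variable $\xi$ remains pinned, since $g_1=1$.

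**Lemma 10.** *This replacement does not change $T^*$.*

*Proof.* Merging the copies turns a plan for the new network into a plan for the path, in which each sensor spends at most the total spent by its copies. Conversely, execute a plan for the path on one uniformly random copy of each sensor. This divides the expected consumption of each sensor equally among its copies. Both transformations take feasible schedules to feasible schedules with the same lifetime. ■

**Theorem 5.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(\nu^{\mathrm{polylog}\,\nu})$. Fix $\delta\in(0,1)$ and write $M=n+N$. No randomized polynomial-time algorithm approximates $T^*$*

*(i) within $\exp\big((\sqrt2-\delta)\sqrt{\ln n\ln\ln N}\big)$, or within $\exp\big((1-\delta)\sqrt{\ln M\ln\ln M}\big)$, even for sensors on a line with equal energies, a common radio range, and unit transmit and receive costs;*

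*(ii) within $2^{(\log M)^{1-\delta}}$, even on a path with unit costs, if the energies are arbitrary.*

*Proof.* By Lemmas 8–10, the lifetimes in the two cases differ by a factor of at least $\gamma^h/(8(h+1))$, both on the path and with identical sensors.

For (i), take $h=\lceil\ln m\rceil$. Since $g_h=m^{h-1}\gamma^{h(h-1)/2}$, the network of identical sensors has

$$
n\le2D^hg_h\le2m^{2h}\gamma^{h^2/2}.
$$

Hence $\ln n\le\ln M\le(\tfrac12+o(1))h^2\ln\gamma$. We also have $\ln\gamma=(1+o(1))\ln\ln m$. It follows that $\ln\ln N=(1+o(1))\ln\gamma$ and $\ln\ln M\le(2+o(1))\ln\gamma$.

Thus both $\sqrt{2\ln n\ln\ln N}$ and $\sqrt{\ln M\ln\ln M}$ are at most $(1+o(1))h\ln\gamma$. The logarithm of the gap is $(1-o(1))h\ln\gamma$. For large $m$, either of the stated ratios would distinguish the two cases.

For (ii), use the path with $h=\lceil(\ln m)^a\rceil$ for a constant $a>1/\delta$. Then $\log M=O(h\log m)=O(h^{1+1/a})$, so $(\log M)^{1-\delta}=o(h)$. The gap exceeds $2^h$ for large $m$.

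In both parts the instance is built in time $\nu^{\mathrm{polylog}\,\nu}$, which gives a contradiction. ■

NOTE: On the instances of part (i), a factor $\mathrm{polylog}(nN)$ is absorbed by an arbitrarily small change in $\delta$. So the exponent of Theorem 4(i) is optimal within a factor $\sqrt2+o(1)$. The theorem also applies to integral lifetimes, since $E$ can be chosen large enough that a loss of $n$ rounds is negligible.

Table 1 summarizes the results.

**Table 1.** Approximability of MLRE for arbitrary DAGs, with $M=n+N$. Lower bounds use the assumption of Theorem 5.

| Vertices | Network | Result |
|---|---|---|
| free or pinned | tree, $\rho=1$ | exact, with one plan |
| free or pinned | general | ratio $O(\rho\log k)$ |
| restricted | general, $\rho,\beta=O(1)$ | ratio $\exp\big((2+o(1))\sqrt{\ln M\ln\ln M}\big)$ |
| restricted | identical sensors on a line | hard within $\exp\big((1-\delta)\sqrt{\ln M\ln\ln M}\big)$ |
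| restricted | path, arbitrary energies | hard within $2^{(\log M)^{1-\delta}}$ |

### 5.2. Changing links and queries

Suppose that the links and the query may change in every round, and are revealed at the start of that round. The network stays connected. The numbers $\epsilon_i$ and $c_i$ are fixed, and all per-packet costs at sensor $i$ remain in $[c_i,\rho c_i]$. We apply the potential argument of Aspnes et al. [1].

**Theorem 6.** *Suppose that no plan consumes more than a full battery in one round, and that each call to MCRP with $\Delta=4n\beta$ is $\Gamma$-approximate. There is an online algorithm with the following property. If some sequence of plans serves the first $T$ rounds with energies $\epsilon_i$, then the algorithm serves them with energies $8\rho\Gamma\ln(2n)\,\epsilon_i$.*

*Proof.* Let $L_i$ be the energy used so far at sensor $i$, divided by $\epsilon_i$. Put $\eta=1/(8\rho\Gamma)$ and $\omega_i=e^{\eta L_i}$. In each round, execute the plan $P$ returned for the lengths (6).

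Let $P'$ be the plan of the given sequence for that round. Since $\eta a_P(i)\le1$, inequality (7) shows that $\Phi$ increases by at most

$$
2\eta\sum_i\omega_ia_P(i)\le\frac14\sum_i\Big(\omega_i+\frac\Phi n\Big)a_{P'}(i).
$$

The weights never decrease, and for each sensor the numbers $a_{P'}(i)$ sum to at most 1 over the $T$ rounds. So the final potential satisfies $\Phi\le n+\Phi/2$. Hence $e^{\eta L_i}\le2n$ for every sensor. ■

For queries whose vertices are free or pinned, the extra energy factor is thus $O(\rho\log k\log n)$.

## 6. Conclusions

We have determined the approximability of maximum lifetime query evaluation with replication up to a constant in the exponent. This holds for bidirectional networks with comparable batteries and per-packet costs, assuming that NP has no randomized quasi-polynomial-time algorithms. Restricted candidate sets are what rule out a polylogarithmic ratio. Without them, traffic can be minimized exactly on tree networks, and a logarithmic ratio is possible on all networks.

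The exact constant in the exponent, between $\sqrt2$ and 2, remains open. So does the question of whether $O(\log k)$ can be improved for free and pinned vertices. Our results do not cover transmissions heard by several receivers, or failures that occur during a round.
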